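\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\R}{\mathbb R}
\newtheorem{Thm}{Theorem}
\newtheorem{remk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf The largest negative bias of the\\[4pt] Kozachenko--Leonenko entropy estimates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.4cm

{\small
\noindent{\bf Abstract}
We determine how far the mean of the Kozachenko--Leonenko estimate, built from $N$ observations, can fall below the Shannon entropy. In each fixed dimension and for every norm, the supremum of this shortfall over all densities is $N-\log N-1-\gamma+o(1)$, where $\gamma$ is the Euler constant. The result is an $N$-point logarithmic Hardy--Littlewood--Sobolev inequality whose constant is sharp up to a vanishing term. The bounds are uniform in the dimension $d$ and cover $k$-th nearest neighbors. They show that the bias is positive for every density once $d$ exceeds a multiple of $N^2$, and that this order is exact. We also bound the shortfall, uniformly in $N$, by the logarithm of the mean deviation of the log-density.

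\vskip0.2cm
\noindent{\bf Key words} Differential entropy; nearest neighbor estimates; worst-case bias; logarithmic Hardy--Littlewood--Sobolev inequality; sharp Young inequality

\vskip0.2cm
\noindent{\bf MR (2020) Subject Classification} 62G05, 60E15, 94A17, 26D15}

\section{Introduction}

The differential entropy of a random vector $\xi$ having a density $f$ in $\R^d$,
$$
H(f):=-\int_{\R^d}f(x)\log f(x)\,dx,
$$
goes back to C.Shannon \cite{Shannon}. L.F.Kozachenko and N.N.Leonenko \cite{KL} proposed to estimate it by a statistic $H_N$ which averages the logarithms of the nearest neighbor distances in a sample of size $N$. The version with $k$-th neighbors appears in \cite{Singh}.

For a fixed density, the limit behavior of these estimates is well understood. A.Bulinski and D.Dimitrov \cite{BD}, \cite{BD2} proved that $\e H_N\to H(f)$ under integral conditions on $\log\|x-y\|$ and on two analogues of the Hardy--Littlewood maximal function. L.Devroye and L.Gy\"orfi \cite{DG} showed that, when $H(f)$ is finite, $H_N\to H(f)$ in $L^1$ if and only if $\e\log(1+\|\xi\|)<\infty$. Rates and expansions for the bias are available under smoothness and tail assumptions, see, e.g., \cite{BSY}, \cite{DF}, \cite{GOV}, \cite{JGH}, \cite{SP}. Without assumptions on $f$ the entropy admits no confidence intervals of bounded length, see \cite{Donoho}, \cite{PPK}, and it is easy to make $\e H_N-H(f)$ arbitrarily large for a given $N$.

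Errors in the opposite direction behave differently. Condition (A) of \cite{BD} concerns the moments of $\log\|X_1-X_2\|$, where $X_1,X_2$ are independent copies of $\xi$. The mean of this variable controls the entropy from above. This is the logarithmic Hardy--Littlewood--Sobolev inequality, whose sharp form for the Euclidean norm is due to E.Carlen and M.Loss \cite{CL} and to W.Beckner \cite{Beckner93} (see also \cite{Carlen}). In the plane it reads
\begin{equation}\label{hls}
H(f)\le \e\log\big(\pi\|X_1-X_2\|^2\big)+1 .
\end{equation}
In statistical terms, $H(f)-\e H_2$ is bounded above by a constant not depending on $f$. What happens for $N\ge3$? The nearest neighbor distance is smaller than $\|X_1-X_2\|$, so \eqref{hls} gives no answer. To our knowledge, even the finiteness of $\sup_f(H(f)-\e H_N)$ has not been considered.

Our aim is to find this supremum. It is finite for each $N$. Although $H(f)-\e H_N\to0$ for every single density under consideration, the supremum grows linearly in $N$. We compute it up to an additive $o(1)$, and the answer depends neither on the (fixed) dimension nor on the norm. We also find the order of the correction due to the dimension. The proof does not use \eqref{hls}, rearrangements or conformal invariance. It rests on a comparison density built from the sets where a ball of given volume carries a given mass. The borrowed tools are the representation of neighbor distances by uniform order statistics (see \cite{Biau}, \cite{BSY}), the Gibbs inequality, and the sharp Young inequality \cite{Beckner75}, \cite{BL}.

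Section 2 contains the statements of two theorems and their corollaries. The theorems are proved in Sections 3 and 4. Three lemmas are proved in the Appendix.

\section{Main results}

Fix an arbitrary norm $\|\cdot\|$ in $\R^d$. Let $B(x,r)$ be the closed ball with center $x$ and radius $r$, let $\mu$ be the Lebesgue measure and $V:=\mu(B(0,1))$. Let $X_1,\ldots,X_N$, $N\ge2$, be independent copies of a vector $\xi$ with density $f$. Throughout the paper
$$
n:=N-1,\qquad k\in\{1,\ldots,n\}.
$$
Denote by $\rho_{i,k}$ the $k$-th smallest of the distances $\|X_i-X_j\|$, $j\ne i$. The Kozachenko--Leonenko estimate is
\begin{equation}\label{est}
H_{N,k}:=\frac1N\sum_{i=1}^N\log\big(V\rho_{i,k}^d\big)+\log n-\psi(k),
\end{equation}
where $\psi=\Gamma'/\Gamma$, so that $\psi(1)=-\gamma$. We write $H_N:=H_{N,1}$.

Let $\mathcal F$ be the class of all densities in $\R^d$ such that
$$
\e|\log f(\xi)|<\infty,\qquad \e\log(1+\|\xi\|)<\infty .
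$$
Nothing is lost by the second requirement, since a density with finite entropy which violates it has $\e H_N=+\infty$ for all $N$ \cite{DG}. For $f\in\mathcal F$ the estimates \eqref{est} are integrable (see Lemma \ref{lemPhi} below). We study
$$
\beta_{N,k}:=\sup_{f\in\mathcal F}\big(H(f)-\e H_{N,k}\big).
$$
Introduce
\begin{equation}\label{SA}
S(w):=\sum_{i=0}^{k-1}\binom ni w^i(1-w)^{n-i},\quad w\in[0,1],\qquad
A_{N,k}:=-\int_0^1\log S(w)\,dw .
\end{equation}
In particular, $A_{N,1}=N-1$.

\begin{Thm}\label{th1}
There are absolute constants $c,C>0$ such that, for all $d\ge1$, $N\ge2$, $1\le k\le N-1$ and every norm in $\R^d$,
\begin{equation}\label{main}
-\frac{3kd}{N}\;\le\;\beta_{N,k}-\big(A_{N,k}-\log n+\psi(k)\big)\;\le\;-\frac{c\,kd}{N}+C\,\frac{(k+\log N)\log N}{N}.
\end{equation}
The lower bound remains true if the supremum is taken only over densities which vanish outside a ball and lie between two positive constants on that ball.
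\end{Thm}

\begin{cor}\label{cor1}
With an absolute constant in the remainder,
$$
\sup_{f\in\mathcal F}\big(H(f)-\e H_N\big)=N-\log N-1-\gamma+O\Big(\frac{d+\log^2N}{N}\Big).
$$
More generally, with a constant depending only on $k$,
$$
\beta_{N,k}=N-1-k\log N+\log\Gamma(k)+\psi(k)+O\Big(\frac{d+\log^2N}{N}\Big).
$$
The supremum of $\beta_{N,k}$ over all dimensions and norms has the same expansion with the remainder $O(N^{-1}\log^2N)$.
\end{cor}

\begin{remk}
{\normalfont For $k=1$ we obtain the following $N$-point analogue of \eqref{hls}, valid in all dimensions and for all norms:
$$
H(f)\le \e\log\Big(V\min_{2\le j\le N}\|X_1-X_j\|^d\Big)+N-1+O\Big(\frac{\log^2N}{N}\Big),\qquad f\in\mathcal F.
$$
The additive constant cannot be taken smaller than $N-1-3d/N$. For $N=2$ the main term $N-1$ coincides with the sharp constant in \eqref{hls}.}
\end{remk}

The terms of order $kd/N$ in \eqref{main} locate the dimension at which negative bias becomes impossible.

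\begin{cor}\label{cor2}
There is an absolute constant $C_0$ such that the following holds for every norm.

$1)$ If $d\ge C_0N^2$ then $\e H_N\ge H(f)+cd/(2N)$ for all $f\in\mathcal F$.

$2)$ If $N\ge7$ and $d\le N^2/6$ then $\e H_N<H(f)$ for some $f\in\mathcal F$.
\end{cor}

The proof gives $c=1/2560$. We do not determine the best constant in this threshold, nor the exact value of $\beta_{N,k}$ for a given $N\ge3$.

Our second result shows which densities can have a large negative bias. Set
$$
\Delta(f):=\e\,\big|\log f(\xi)+H(f)\big| .
$$

\begin{Thm}\label{th2}
For all $d,N,k$, every norm and every $f\in\mathcal F$,
\begin{equation}\label{second}
H(f)-\e H_{N,k}\le\log\big(1+\Delta(f)\big)+5 .
\end{equation}
The leading term is sharp. Namely, for each $d$ and each norm there are $f_N\in\mathcal F$ such that $\Delta(f_N)\to\infty$ and, for samples drawn from $f_N$,
\begin{equation}\label{sharp}
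H(f_N)-\e H_N\ge\log\Delta(f_N)-2\log\log\Delta(f_N)-O(1),\qquad N\to\infty.
\end{equation}
\end{Thm}

Thus a density which is nearly extremal in Corollary \ref{cor1} must have $\Delta(f)$ exponentially large in $N$. Theorem \ref{th2} also gives a finite sample meaning to the functionals of \cite{BD}. Let $M_f(x,R)$ and $m_f(x,R)$ be the supremum and the infimum over $r\in(0,R]$ of the mean value of $f$ on $B(x,r)$. For $\varepsilon,R>0$ put $Q_f(\varepsilon,R):=\e M_f^{\varepsilon}(\xi,R)$ and $T_f(\varepsilon,R):=\e\, m_f^{-\varepsilon}(\xi,R)$.

\begin{cor}\label{cor3}
For $f\in\mathcal F$, all $N,k$ and all $\varepsilon,R>0$,
$$
H(f)-\e H_{N,k}\le\log\Big(1+\frac2\varepsilon\log\big(Q_f(\varepsilon,R)+T_f(\varepsilon,R)\big)\Big)+5 .
$$
If $f$ is log-concave, in particular Gaussian, then $H(f)-\e H_{N,k}\le\log(1+\sqrt d)+5$.
\end{cor}

Corollaries \ref{cor1} and \ref{cor2} are proved in Section 3, and Corollary \ref{cor3} in Section 4.

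\section{Proof of Theorem 1}

We write $P$ for the law of $\xi$, $a\vee b:=\max\{a,b\}$ and $a^+:=a\vee0$. The symbols $C_1,C_2,\ldots$ denote absolute constants. Put $\zeta:=\log(V\rho_{1,k}^d)$. Since $\e H_{N,k}=\e\zeta+\log n-\psi(k)$, the middle expression in \eqref{main} equals
$$
\sup_{f\in\mathcal F}\big(H(f)-\e\zeta\big)-A_{N,k}.
$$
The proof has five steps. Step 1 gives a representation of $\e\zeta$, and Step 2 gives the lower bound. In Steps 3 and 4 we construct and estimate a comparison function $g$. Step 5 derives the upper bound.

\vskip0.3cm
{\it Step 1}. Let $U$ be the $k$-th smallest of $n$ independent variables uniform on $(0,1)$. It has the beta distribution with parameters $k$ and $N-k$, and $S(w)=\p(U>w)$. In particular, $S$ is decreasing.

\begin{Lem}\label{lemS}
For $0\le v\le w<1$ the following inequalities hold.

$1)$ $1-S(w)\le nw/k$, \ $S(w)\le n(1-w)$, \ $S(w)\le2^ke^{-nw/2}$.

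$2)$ $S(w)\ge\big(\frac{1-w}{1-v}\big)^nS(v)$.

$3)$ $S(w/2)\ge S(w)^{1/2}$.
\end{Lem}

We measure the size of a ball by the logarithm of its volume. For $t\in\R$ and $x\in\R^d$ set
$$
r(t):=(e^t/V)^{1/d},\qquad p(x,t):=P\big(B(x,r(t))\big).
$$
Since $P$ has a density, $p$ is continuous. It is nondecreasing in $t$, with limits $0$ and $1$ at $-\infty$ and $+\infty$, and it tends to $0$ as $\|x\|\to\infty$. For $u\in(0,1)$ define
$$
\ell_u(x):=\min\{t:\,p(x,t)\ge u\}.
$$
This function is nondecreasing in $u$, and
\begin{equation}\label{inv}
\ell_u(x)\le t\iff p(x,t)\ge u .
\end{equation}
By the Fubini theorem $\int p(x,t)\,dx=e^t$. Hence the Markov inequality gives
\begin{equation}\label{vol}
\mu\{x:\,\ell_u(x)\le t\}\le e^t/u .
\end{equation}
The event $\{\zeta\le t\}$ occurs when at least $k$ of the points $X_2,\ldots,X_N$ fall in $B(X_1,r(t))$. Therefore
$$
\p(\zeta\le t\,|\,X_1=x)=\p\big(U\le p(x,t)\big)=\p\big(\ell_U(x)\le t\big).
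$$
Thus $\zeta$ has the law of $\ell_U(\xi)$, where $U$ and $\xi$ are independent.

\begin{Lem}\label{lemPhi}
Let $f\in\mathcal F$. For each $u\in(0,1)$,
\begin{equation}\label{level}
\e\big(\log u-\ell_u(\xi)-\log f(\xi)\big)^+\le\log\big(1+\Delta(f)\big)+3+\log3 .
\end{equation}
The variables $\ell_u(\xi)$ and $\zeta$ are integrable, and the nondecreasing function $\Phi(u):=\e\,\ell_u(\xi)$ satisfies $\e\zeta=\e\Phi(U)$.
\end{Lem}

Both lemmas are proved in the Appendix.

\vskip0.3cm
{\it Step 2}. We prove the lower bound. Take $\varepsilon\in(0,1)$ and define an increasing bijection $s:(0,1]\to(-\infty,0]$ by
\begin{equation}\label{profile}
s(1)=0,\qquad s'(w)=\frac{1}{w\,(S(w)\vee\varepsilon)}+\frac{Nd}{k}.
\end{equation}
Let $f$ vanish outside $B(0,r(0))$, and let
\begin{equation}\label{extr}
f(x):=\frac{e^{-s(w)}}{s'(w)}\quad\text{if }\ \|x\|=r(s(w)),\ \ w\in(0,1].
\end{equation}
The ball of radius $r(s(w))$ has volume $e^{s(w)}$, so the integral of $f$ over it equals $w$. Thus $f$ is a probability density. By Lemma \ref{lemS} the difference $s'(w)-1/w$ is bounded, and hence so is $s(w)-\log w$. Consequently $f$ lies between two positive constants on $B(0,r(0))$, and $f\in\mathcal F$.

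Write $\|X_i\|=r(s(W_i))$. The variables $W_i$ are independent and uniform on $(0,1)$. Hence
\begin{equation}\label{Hextr}
H(f)=\int_0^1\big(s(w)+\log s'(w)\big)dw\ge\e s(W_1)+1-\int_0^1\log(S(w)\vee\varepsilon)\,dw .
\end{equation}
Realize $U$ as the $k$-th smallest of $W_2,\ldots,W_N$. The triangle inequality gives $\rho_{1,k}\le r(s(W_1))+r(s(U))$. Since $s'\ge Nd/k$,
$$
\zeta\le s(W_1\vee U)+d\log\big(1+e^{-|s(W_1)-s(U)|/d}\big)\le s(W_1\vee U)+d\,e^{-N|W_1-U|/k}.
$$
Conditioning on $U$, we see that the last term has mean at most $2kd/N$. Moreover,
$$
\e s(W_1\vee U)-\e s(W_1)=\int_0^1s'(w)\,\p(W_1<w<U)\,dw=\int_0^1s'(w)\,wS(w)\,dw\le1+\frac{kd}{N},
$$
because $\int_0^1wS(w)\,dw=\frac12\e U^2=\frac{k(k+1)}{2N(N+1)}\le k^2/N^2$. Together with \eqref{Hextr} this yields
\begin{equation}\label{lower}
H(f)-\e\zeta\ge-\int_0^1\log(S(w)\vee\varepsilon)\,dw-\frac{3kd}{N}.
\end{equation}
As $\varepsilon\downarrow0$, the first term on the right increases to $A_{N,k}$. This proves the lower bound in \eqref{main} and the last assertion of the theorem.

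The choice \eqref{profile} is explained by the fact that $s'=1/(wS(w))$ maximizes $\log s'-wS(w)s'$. For $N=d=2$ and the Euclidean norm, this profile gives a dilation of $\pi^{-1}(1+\|x\|^2)^{-2}$, the optimizer in \eqref{hls}.

\vskip0.3cm
{\it Step 3}. From now on $f\in\mathcal F$ is arbitrary. Fix $u\in(0,N^{-2}]$ and set
$$
b:=\frac{k}{2N},\qquad\lambda:=1-\frac1N,\qquad R:=3Nd,\qquad L:=d\log R,\qquad\eta:=\frac{u^2}{12LN^2}.
$$
Then $u\le b$, $R\ge6$, $L>1$, $\eta\le u^2/48$ and $r(t+L)=R\,r(t)$. Lemma \ref{lemS} gives $S(b)\ge1/2$. Introduce
$$
\sigma(w):=\lambda S(w)\ind\{w\ge u\}-\tfrac18\ind\{u\le w<b\},\qquad h(t):=\e\,\sigma\big(p(\xi,t)\big).
$$
As $\lambda\ge1/2$, the function $\sigma$ is nonnegative and
\begin{equation}\label{sigma}
\sigma(w)\ge\tfrac14S(w)\ \text{ for }w\ge u,\qquad\sigma(w)=\lambda S(w)\ \text{ for }w\ge b .
\end{equation}
By \eqref{inv}, the set $\{t:\,u\le p(x,t)<v\}$ has length $\ell_{u\vee v}(x)-\ell_u(x)$. We apply this with $v=U$ and $v=b$. Since $S(w)=\p(w<U)$, the Fubini theorem gives
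\begin{equation}\label{inth}
\int_\R h(t)\,dt=\lambda\big(\e\Phi(U\vee u)-\Phi(u)\big)-\tfrac18\big(\Phi(b)-\Phi(u)\big).
\end{equation}

Consider the increasing family of compact sets
$$
K_t:=\{x:\,\ell_u(x)\le t\}=\{x:\,p(x,t)\ge u\},
$$
and put $\kappa(t):=1\vee\big(e^{-t}\mu(K_t)\big)$. By \eqref{vol}, $\kappa(t)\le1/u$. If $\|y-x\|\le2r(t)$ then $B(y,r(t+L))\supset B(x,r(t))$. Hence
\begin{equation}\label{incl}
B(x,2r(t))\subset K_{t+L}\quad\text{for all }x\in K_t .
\end{equation}
Let $q(w):=\min\{t:\,P(K_t)\ge w\}$, $w\in(0,1)$, be the quantile function of $\ell_u(\xi)$. For $j\ge1$ put
$$
w_j:=1-e^{-ju},\qquad t_j:=q(w_j).
$$
Note that $u/2\le w_1<u$ and $w_{j+1}-w_j<u$. The compact set $K_{t_j}$ has positive measure, so the equation
$$
r(\tau_j)=\operatorname{diam}K_{t_j}
$$
defines a real number $\tau_j$. Let $E_j$ be the set of real numbers at distance at most $L$ from $\{t_j,t_{j+1},\tau_j\}$. Its length is at most $6L$. Now define
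\begin{equation}\label{defa}
a(t):=\frac{h(t)}{\kappa(t)}+\frac{u^2}{12LN}\sum_{j\ge1}e^{-ju/2}\,\ind\{t\in E_j\},
\qquad g(x):=\int_{\ell_u(x)}^\infty a(t)e^{-t}\,dt .
\end{equation}
The function $a$ is nonnegative and bounded. Using $\sum_{j\ge1}e^{-ju/2}\le2/u$ and $\kappa\le1/u$, we get
\begin{equation}\label{intg}
\int_{\R^d}g(x)\,dx=\int_\R a(t)e^{-t}\mu(K_t)\,dt\le\int_\R a(t)\kappa(t)\,dt\le\int_\R h(t)\,dt+\frac1N .
\end{equation}

\vskip0.3cm
{\it Step 4}. We claim that, for every $w\in(0,1)$ and every $t\in[q(w),q(w)+L]$,
\begin{equation}\label{claim}
a(t)\ge\min\big\{e^{-6/N}wS(w),\ \eta\,S(w)^{1/2}\big\}.
\end{equation}
The idea is that outside the exceptional sets $E_j$ there are only two possibilities. Either $K_t$ is almost a single ball, as in Step 2, or its mass is divided between distant parts, and then one part carries at most about half of it.

First let $w\le w_1$. The set $K_{q(w)}$ is nonempty, so \eqref{incl} gives $P(K_{q(w)+L})\ge u>w_1$. Thus $t_1-L\le q(w)\le t_1$, and $t\in E_1$. As $e^{-u/2}\ge1/N$, the second term in \eqref{defa} is at least $\eta$, and \eqref{claim} holds.

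Now let $w_j<w\le w_{j+1}$ for some $j\ge1$. Then $t_j\le t\le t_{j+1}+L$. If $t\in E_j$, then \eqref{claim} again follows from the second term in \eqref{defa}, because Lemma \ref{lemS} gives
$$
e^{-ju/2}=(1-w_j)^{1/2}\ge(1-w)^{1/2}\ge\big(S(w)/N\big)^{1/2}.
$$
It remains to treat $t\notin E_j$. In this case $t_j+L<t<t_{j+1}-L$ and $|t-\tau_j|>L$. By the definition of $q$,
\begin{equation}\label{mass}
w_j\le P(K_{t_j})\le P(K_{t+L})<w_{j+1}.
\end{equation}
Statement 2) of Lemma \ref{lemS} and the bound $nu\le1/N$ yield
\begin{equation}\label{grid}
S(w_{j+1})\ge e^{-1/N}S(w_j)\ge e^{-1/N}S(w).
\end{equation}
Write $r:=r(t)$ and consider two cases.

\vskip0.2cm
{\it Case 1}: $t<\tau_j-L$. Then $\operatorname{diam}K_{t_j}>Rr>4r$, so there are $x_1,x_2\in K_{t_j}$ for which the balls $B(x_1,2r)$ and $B(x_2,2r)$ are disjoint. By \eqref{incl} both lie in $K_{t+L}$. In view of \eqref{mass} we may assume that $P(B(x_1,2r))\le w_{j+1}/2$.

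The ball $B':=B(x_1,r(t_j))$ has radius less than $r/2$, and $P(B')\ge u$. For each $y\in B'$ we have $B'\subset B(y,r)\subset B(x_1,2r)$, whence $u\le p(y,t)\le w_{j+1}/2$. By \eqref{sigma}, statement 3) of Lemma \ref{lemS} and \eqref{grid},
$$
a(t)\ge u\,h(t)\ge\frac{u^2}{4}S(w_{j+1}/2)\ge\frac{u^2}{4}S(w_{j+1})^{1/2}\ge\frac{u^2}{4}e^{-1/4}S(w)^{1/2}\ge\eta\,S(w)^{1/2}.
$$

\vskip0.2cm
{\it Case 2}: $t>\tau_j+L$. Then $\operatorname{diam}K_{t_j}<r/R$. For each $y\in K_{t_j}$ we have $K_{t_j}\subset B(y,r)\subset K_{t+L}$, and therefore
\begin{equation}\label{inner}
u\vee w_j\le p(y,t)<w_{j+1},\qquad y\in K_{t_j}.
\end{equation}
If $w_j<b$ then $S(w_j)\ge1/2$. From \eqref{sigma} and \eqref{mass}--\eqref{inner} we get
$$
a(t)\ge u\,h(t)\ge\frac u4\,w_jS(w_{j+1})\ge\frac u4\cdot\frac u2\cdot\frac{e^{-1/2}}{2}\ge\frac{u^2}{32}\ge\eta .
$$
If $w_j\ge b$ then $w\le w_j+u\le(1+2/N)w_j$. Since $\lambda\ge e^{-2/N}$, the same relations give
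\begin{equation}\label{hbig}
h(t)\ge\lambda w_jS(w_{j+1})\ge e^{-5/N}wS(w).
\end{equation}
Let us bound $\kappa(t)$. For $x\in K_t$ the ball $B(x,r)$ has $P$-measure at least $u$ and lies in $K_{t+L}$. By \eqref{mass}, $P(K_{t+L}\setminus K_{t_j})<u$. So this ball meets $K_{t_j}$. It follows that $K_t\subset B(x_0,(1+1/R)r)$ for any $x_0\in K_{t_j}$, and
$$
\kappa(t)\le(1+1/R)^d\le e^{1/N}.
$$
Together with \eqref{hbig} this gives $a(t)\ge e^{-6/N}wS(w)$. Claim \eqref{claim} is proved.

\vskip0.2cm
Now put $G(t):=\int_t^\infty a(v)e^{t-v}dv$ and $z(x):=\big(-\log G(\ell_u(x))\big)^+$. Then
\begin{equation}\label{logg}
-\log g(x)\le\ell_u(x)+z(x).
\end{equation}
We have $1-e^{-L}\ge1-\frac1{3N}\ge e^{-1/N}$. Hence \eqref{claim} implies
$$
G(q(w))\ge e^{-7/N}\,wS(w)\min\big\{1,\eta S(w)^{-1/2}\big\},\qquad w\in(0,1).
$$
The right-hand side is at most $1$. Since $q$ is the quantile function of $\ell_u(\xi)$,
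$$
\e z(\xi)=\int_0^1\big(-\log G(q(w))\big)^+dw\le\frac7N+1+A_{N,k}+\int_0^1\Big(\log\frac1\eta+\frac12\log S(w)\Big)^+dw .
$$
The last integrand does not exceed $\log(1/\eta)$. By the bound $S(w)\le2^ke^{-nw/2}$, it vanishes for $w\ge(2k+4\log(1/\eta))/n$. Also $\log(1/\eta)\le C_1\log(d/u)$, because $L\le3Nd^2$ and $4\le N^2\le1/u$. Consequently
\begin{equation}\label{Ez}
\e z(\xi)\le1+A_{N,k}+\delta(u),\qquad\delta(u):=\frac{C_2}{N}\Big(k+\log\frac du\Big)\log\frac du .
\end{equation}
In particular, $g>0$ holds $P$-a.e.

\vskip0.3cm
{\it Step 5}. The negative term in the upper bound comes from the set
$$
D:=\big\{x:\ f(x)>0,\ \ -\log f(x)\le\ell_b(x)-1-d/20\big\}.
$$

\begin{Lem}\label{lemY}
If $d\ge200\log N$ then $P(D)\ge k/(8N)$.
\end{Lem}

This lemma is proved in the Appendix. It shows that $d\,P(D)\ge k(d-200\log N)/(8N)$ for all $d$ and $N$.

Apply the inequality $\log y\le y-1$ to $y=g/f$. By \eqref{logg}, $P$-a.e.,
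$$
-\log f\le\ell_u-1+z+g/f .
$$
On $D$ we average this inequality and the one defining $D$, with weights $7/8$ and $1/8$. Since $z+g/f\ge0$ and $\ell_b\ge\ell_u$, we obtain $P$-a.e. on the whole space
$$
-\log f\le\ell_u-1+z+\frac gf+\frac18(\ell_b-\ell_u)-\frac d{160}\,\ind_D .
$$
Integrate with respect to $P$ and use \eqref{inth}, \eqref{intg} and \eqref{Ez}. The terms containing $\Phi(b)-\Phi(u)$ cancel. Thus, for every $u\in(0,N^{-2}]$,
\begin{equation}\label{fixedu}
H(f)\le\frac1N\Phi(u)+\lambda\,\e\Phi(U\vee u)+A_{N,k}+\delta(u)+\frac1N-\frac{k(d-200\log N)}{1280N}.
\end{equation}

It remains to average over $u$. Let $U'$ be uniform on $(0,N^{-2})$ and independent of $U$. The variable $\Phi(U')$ is integrable, since $\Phi$ is nondecreasing and $\Phi(u)-\log u$ is bounded below by \eqref{level}. Using an independent coin, put $U'':=U'$ with probability $1/N$ and $U'':=U\vee U'$ with probability $\lambda$. After averaging over $u=U'$, the first two terms on the right of \eqref{fixedu} become $\e\Phi(U'')$. For $w\in(0,1)$,
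$$
\p(U''\le w)=\min\{1,N^2w\}\Big(\frac1N+\lambda\,\p(U\le w)\Big)\ge\p(U\le w).
$$
Indeed, this is clear when $N^2w\ge1$. Otherwise the middle expression is at least $Nw$, and $Nw\ge\p(U\le w)$ by Lemma \ref{lemS}. As $\Phi$ is nondecreasing, $\e\Phi(U'')\le\e\Phi(U)=\e\zeta$.

The variable $\log(1/U')-2\log N$ is standard exponential, so $\e\delta(U')$ is at most an absolute constant times $N^{-1}(k+\log(Nd))\log(Nd)$. We arrive at
$$
H(f)-\e\zeta\le A_{N,k}-\frac{kd}{1280N}+\frac{C_3}{N}\big(k+\log(Nd)\big)\log(Nd).
$$
Finally,
$$
\big(k+\log(Nd)\big)\log(Nd)\le2(k+\log N)\log N+k(\log d+2\log^2d),
$$
and $C_3(\log d+2\log^2d)\le d/2560+C_4$ for all $d\ge1$. This gives the upper bound in \eqref{main} with $c=1/2560$. Theorem \ref{th1} is proved. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor1}}. By Theorem \ref{th1} it is enough to expand $A_{N,k}$ for fixed $k$, and we may assume that $n\ge2k$. With $y:=w/(1-w)$ one has $S(w)=(1-w)^n\sum_{i<k}\binom niy^i$. The ratio of each term of this sum to the next one is at most $2k/(nw)$. Hence
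$$
0\le\log S(w)-n\log(1-w)-\log\binom n{k-1}-(k-1)\log y\le k\log\Big(1+\frac{2k}{nw}\Big).
$$
The integral of $\log y$ over $w\in(0,1)$ is zero, and that of the right-hand side is $O(N^{-1}\log N)$. Thus
$$
A_{N,k}-\log n=N-1-k\log N+\log\Gamma(k)+O(N^{-1}\log N),
$$
and both expansions follow from \eqref{main}. For the supremum over dimensions and norms, use the lower bound with $d=1$ and drop the negative term in the upper bound. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor2}}. By \eqref{main}, $\beta_{N,1}\le C_5N-cd/N$. This gives 1) with $C_0=2C_5/c$. If $d\le N^2/6$ then $\beta_{N,1}\ge N/2-1-\gamma-\log(N-1)$, which is positive for $N\ge7$. $\square$

\section{Proof of Theorem 2}

{\it Step 1}. By \eqref{level}, for every $u\in(0,1)$,
$$
H(f)-\Phi(u)+\log u\le\log\big(1+\Delta(f)\big)+3+\log3 .
$$
Recall that $\e\Phi(U)=\e\zeta$ and $\e\log U=\psi(k)-\psi(N)$. Hence
$$
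H(f)-\e H_{N,k}=\e\big(H(f)-\Phi(U)+\log U\big)+\psi(N)-\log n .
$$
Since $\psi(N)-\log n\le\log(N/n)\le\log2$ and $3+\log6<5$, inequality \eqref{second} follows.

\vskip0.3cm
{\it Step 2}. Fix $d$ and the norm. For $N\ge3$ let $f_N$ be the density \eqref{extr} with $k=1$ and $\varepsilon=e^{-\sqrt N}$. Then $-\log(S(w)\vee\varepsilon)\ge\min\{nw,\sqrt N\}$, and the integral of this minimum over $(0,1)$ equals $\sqrt N-N/(2n)$. By \eqref{lower},
\begin{equation}\label{s1}
H(f_N)-\e H_N\ge\sqrt N-2\log\sqrt N-O(1).
\end{equation}
In view of \eqref{second} this forces $\Delta(f_N)\to\infty$.

Put $M:=e^{\sqrt N}+Nd$. By \eqref{profile}, $1\le s'(w)\le M/w$. Therefore
$$
\int_0^1|s(w)|\,dw=\int_0^1ws'(w)\,dw\le M,\qquad\int_0^1|\log s'(w)|\,dw\le1+\log M\le M .
$$
So $\Delta(f_N)\le2\,\e|\log f_N(\xi)|\le4M$, and $\log\Delta(f_N)\le\sqrt N+O(1)$. On $[2,\infty)$ the function $y-2\log y$ is increasing, with derivative less than $1$. Hence \eqref{s1} implies \eqref{sharp}. Theorem \ref{th2} is proved. $\square$

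\vskip0.3cm
{\it Proof of Corollary \ref{cor3}}. As noted in \cite{BD}, the Lebesgue differentiation theorem gives $m_f(\cdot,R)\le f\le M_f(\cdot,R)$ a.e. Thus $\e\exp(\varepsilon|\log f(\xi)|)\le Q_f(\varepsilon,R)+T_f(\varepsilon,R)$. By the Jensen inequality,
$$
\Delta(f)\le2\,\e|\log f(\xi)|\le\frac2\varepsilon\log\big(Q_f(\varepsilon,R)+T_f(\varepsilon,R)\big).
$$
A log-concave density in $\R^d$ has moments of all orders and satisfies ${\sf var}(\log f(\xi))\le d$, see \cite{FMW}. So it belongs to $\mathcal F$ and $\Delta(f)\le\sqrt d$. In both cases it remains to apply \eqref{second}. $\square$

\section{Appendix}

{\it Proof of Lemma \ref{lemS}}. 1) Let $Z$ be binomial with parameters $n$ and $w$, so that $S(w)=\p(Z<k)$. The three bounds follow from the Markov inequality applied to $Z$, $n-Z$ and $2^{-Z}$, respectively. In the last case we use $\e2^{-Z}=(1-w/2)^n\le e^{-nw/2}$.

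2) The function $S(w)/(1-w)^n=\sum_{i<k}\binom ni\big(\frac w{1-w}\big)^i$ is nondecreasing.

3) One has $-S'(w)=k\binom nkw^{k-1}(1-w)^{n-k}$. So $S/(-S')$ is a positive multiple of $\sum_{i<k}\binom niw^{i-k+1}(1-w)^{k-i}$, which is decreasing. Hence $\log S$ is concave. Since $\log S(0)=0$, we get $\log S(w/2)\ge\frac12\log S(w)$. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{lemPhi}}. Write $H:=H(f)$ and
$$
Y:=\log u-\ell_u(\xi)-\log f(\xi),\qquad J:=\lceil-\log f(\xi)-H\rceil,\qquad\pi_j:=\p(J=j),\ \ j\in\mathbb Z.
$$
If $J=j$ and $Y>y$, then $f(\xi)\le e^{1-H-j}$ and $\ell_u(\xi)\le\log u+H+j-y$. By \eqref{vol}, the latter inequality confines $\xi$ to a set of volume at most $e^{H+j-y}$. Hence $\p(J=j,\,Y>y)\le\min\{\pi_j,e^{1-y}\}$. Integrating over $y>0$ and summing over $j$, we find
$$
\e Y^+\le2+\sum_j\pi_j\log\frac1{\pi_j}.
$$
Put $m:=1+\Delta(f)$, so that $\e|J|\le m$. The Gibbs inequality with weights proportional to $e^{-|j|/m}$ gives
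$$
\sum_j\pi_j\log\frac1{\pi_j}\le\frac{\e|J|}{m}+\log\sum_{j\in\mathbb Z}e^{-|j|/m}\le1+\log(1+2m)\le1+\log(3m).
$$
This proves \eqref{level}.

The bound in \eqref{level} does not depend on $u$, and the variables $\log f(\xi)$ and $\log U$ are integrable. So the negative parts of $\ell_u(\xi)$ and $\ell_U(\xi)$ are integrable. The positive parts of $\ell_u(\xi)$ and $\zeta$ are integrable because $\e\log(1+\|\xi\|)<\infty$ and
$$
r(\ell_u(x))\le\|x\|+r(\ell_u(0)),\qquad\rho_{1,k}\le\|X_1\|+\ldots+\|X_N\|.
$$
Since $\zeta$ has the law of $\ell_U(\xi)$, the Fubini theorem yields $\e\zeta=\e\Phi(U)$. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{lemY}}. We use the following case of the sharp Young inequality \cite{Beckner75}, \cite{BL}. For nonnegative $\varphi_1,\varphi_2,\varphi_3\in L^{3/2}(\R^d)$,
\begin{equation}\label{young}
\int_{\R^d}\int_{\R^d}\varphi_1(x)\varphi_2(y)\varphi_3(x-y)\,dx\,dy\le\Big(\frac{\sqrt3}{2}\Big)^d\prod_{i=1}^3\|\varphi_i\|_{L^{3/2}} .
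\end{equation}
Recall that $b=k/(2N)\ge1/(2N)$. Choose $\theta>0$ such that $P(f>\theta)\le b/2\le P(f\ge\theta)$. Put $f_0:=f\,\ind\{f\le\theta\}$ and $m:=e^{d/10}$. If a ball has $P$-measure at least $b$, then the integral of $f_0$ over it is at least $b/2$. As $f_0\le\theta$, it follows that
\begin{equation}\label{crude}
e^{\ell_b(x)}\ge\frac b{2\theta}\ge\frac1{4N\theta},\qquad x\in\R^d .
\end{equation}
Let $B$ be the ball of volume $m/\theta$ centered at the origin, and let
$$
Z:=\big\{x:\ \theta\le f(x)\le m\theta,\ \ e^{\ell_b(x)}\le m/\theta\big\}.
$$
For $x\in Z$ we have $P(x+B)\ge b$, and so $\int_{x+B}f_0(y)\,dy\ge b/2$. Apply \eqref{young} to $f\ind_Z$, $f_0$ and $\ind_B$. Their norms in $L^{3/2}$ are at most $(m\theta)^{1/3}$, $\theta^{1/3}$ and $(m/\theta)^{2/3}$. Since $\log(2/\sqrt3)>0.14$ and $d\ge200\log N$,
$$
\frac b2\,P(Z)\le\Big(\frac{\sqrt3}{2}\Big)^dm\le e^{-d/25}\le N^{-8}\le\frac1{32N^2}\le\frac{b^2}{8}.
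$$
Thus the set $\{f\ge\theta\}\setminus Z$ has $P$-measure at least $b/4=k/(8N)$.

Let $x$ belong to this set. If $f(x)\le m\theta$ then $f(x)e^{\ell_b(x)}\ge m$ by the definition of $Z$. If $f(x)>m\theta$ then $f(x)e^{\ell_b(x)}\ge m/(4N)$ by \eqref{crude}. In both cases
$$
\log f(x)+\ell_b(x)\ge\frac d{10}-3\log N\ge\frac{17d}{200}\ge\frac d{20}+1,
$$
where we used $4N\le N^3$ and $d\ge200\log N>100$. Hence $x\in D$. $\square$

\end{document}
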